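# Order preservation and the hidden clock: sharp causal inference for semi-competing risks data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With semi-competing risks, effects on disease onset and on death can be defined within the always-diseased and the never-diseased strata. These effects have been bounded under order preservation, which says that treatment never prevents the disease, or identified under cross-world independence given a parametric frailty. We determine what order preservation implies when disease and death are viewed as two mechanisms. Suppose that every type of one mechanism can occur with every type of the other. Then order preservation holds if and only if there is one change of time scale, common to all units, on which treatment advances disease and delays death. We derive the complete testable implications of the assumption and explicit sharp bounds on the stratum effects, both under arbitrary unmeasured confounding between disease and death and under none. In the latter case, the data establish harm to the never-diseased by time $t$ exactly when treatment raises the cumulative hazard of disease-free death at $t$. This criterion remains exact under a shared frailty of unknown distribution. We also give conditions that identify individual effects, and sharp bounds that determine the signs of effects without order preservation.

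## 1 Introduction

In semi-competing risks data, death can preclude a disease diagnosis, while follow-up for death continues after diagnosis. A treatment may then change both the times of the events and which of them occur. For example, the APOE $\epsilon4$ allele raises the risk of Alzheimer's disease, and one would like to know whether it also shortens life by another route.

Nevo and Gorfine (2022) approached this question through principal stratification (Frangakis and Rubin, 2002). They defined effects among the *always-diseased* and the *never-diseased*, populations which, unlike the survivor strata of Comment et al. (2019), do not change with time. They bounded these effects under a new assumption, *order preservation*: whoever would develop the disease without treatment would also develop it with treatment. They also identified the effects by assuming that the two treatment worlds are independent given a parametric frailty. In their application the bounds left the effect on death undetermined, while the frailty model indicated harm.

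Order preservation and its variants also underlie Gao et al. (2020) and Zehavi et al. (2025). On its own, the assumption is monotonicity of a binary variable, lifetime disease status. Its only testable implication is an inequality between two lifetime risks, and its sharp bounds are trimming bounds (Horowitz and Manski, 1995; Zhang and Rubin, 2003; Lee, 2009). Narrower bounds have come from covariates or from direct comparisons between latent strata, such as ranking assumptions or the sensitivity parameters of Chen et al. (2026).

Lifetime disease status, however, is the result of a race between two processes. Requiring that treatment never reverses the race in one direction constrains both of them. This paper characterizes that constraint. Our contributions are as follows.

- **A representation.** Under a support condition that allows unmeasured confounding of any strength, order preservation is equivalent to monotonicity on a common hidden clock (Proposition 1).
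- **Complete testable implications and sharp bounds,** under arbitrary confounding between disease and death (Proposition 2) and under no confounding (Proposition 3). These are the main results. They use no parametric model, ranking of strata or independence between the two worlds.
- **An exact criterion for a distinct effect on death,** which remains exact under a frailty of unknown distribution (Proposition 4).
- **Identification of individual effects** from recorded causes of death (Proposition 5), and sharp bounds without order preservation (Proposition 6).

The representation is in the spirit of Vytlacil (2002), who showed that instrument monotonicity is equivalent to a threshold model. Mogstad et al. (2021) similarly found that monotonicity can force homogeneity across units. Vikström et al. (2018) bounded effects on transitions by assuming monotone responses in calendar time, whereas here monotonicity is derived and the time scale is unknown. Our sharpness proofs use couplings under an order constraint, studied by Arnold et al. (2020) and Nutz and Wang (2022). The Fréchet inequality that opens the proof of Proposition 3 also appears in bounds for independent causal stages (Qi and Xiong, 2026).

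All proofs are in the Supplementary Materials (SM) at the end of the paper.

## 2 Notation and causal estimands

Let $T_1(a)$ and $T_2(a)<\infty$ be the times of diagnosis and death under treatment $a\in\{0,1\}$. Either $T_1(a)<T_2(a)$, or death comes first and $T_1(a)=\infty$. We take the law $P_a$ of $\{T_1(a),T_2(a)\}$ as given. It is identified under consistency, ignorable treatment assignment and independent censoring with sufficient follow-up. Limited follow-up is discussed in Section 4.

The cumulative incidences of disease and of disease-free death are
$$I_a(t)=\Pr[T_1(a)\le t],\qquad M_a(t)=\Pr[T_2(a)\le t,\ T_1(a)=\infty],\qquad t<\infty .$$
Throughout, they are continuous, strictly increasing and zero at $t=0$. Their limits are $\eta_a$ and $1-\eta_a$. With $S_a=1-I_a-M_a$, the cumulative cause-specific hazards are $\Lambda_{1a}(t)=\int_0^t dI_a/S_a$ and $\Lambda_{2a}(t)=\int_0^t dM_a/S_a$.

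The four strata are the always-diseased ($ad$), the never-diseased ($nd$), the harmed ($dh$, diseased only if treated) and the protected ($dp$, diseased only if untreated). Their proportions are $\pi_{ad},\pi_{nd},\pi_{dh},\pi_{dp}$. The estimands are
$$\theta_{j,\mathcal S}(t)=\Pr[T_j(1)\le t\mid \mathcal S]-\Pr[T_j(0)\le t\mid \mathcal S]$$
for $(j,\mathcal S)=(1,ad),(2,ad),(2,nd)$, and the corresponding restricted mean survival time (RMST) contrasts.

### 2.1 Disease and death mechanisms

Let $L_a$ be the time at which the disease mechanism would act on a unit that is still alive and healthy under treatment $a$. Let $D_a$ be the analogous time for the death mechanism, and let $R_a(s)>s$, jointly measurable, be the time of death after a diagnosis at $s$. We assume $L_a,D_a\in(0,\infty]$, $\Pr(L_a=D_a)=0$, and
$$\{T_1(a),T_2(a)\}=\begin{cases}\{L_a,R_a(L_a)\},& L_a<D_a,\\ \{\infty,D_a\},& D_a<L_a.\end{cases}$$
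This representation is not a restriction, since one may take $L_a=T_1(a)$ and $D_a=T_2(a)$. In a structural equation model, $L=(L_0,L_1)$ is a function of the errors in the disease equations, and $D=(D_0,D_1)$ and $R$ are functions of the errors in the death equations. No intervention that eliminates death is involved.

A *model* is a joint law of $(L,D,R)$ that reproduces $P_0$ and $P_1$. A bound is *sharp* if it equals the infimum or supremum over the models satisfying the stated assumptions.

## 3 Identifiability

**Assumption 1** (Order preservation). If $L_0<D_0$ then $L_1<D_1$, almost surely. That is, $\pi_{dp}=0$.

Under Assumption 1, $\pi_{ad}=\eta_0$ and $\pi_{nd}=1-\eta_1$. The untreated outcomes of the $ad$ stratum and the treated outcomes of the $nd$ stratum have identified laws. What remains unknown is
$$\nu(B)=\Pr[\{T_1(1),T_2(1)\}\in B,\ ad],\qquad \mu(t)=\Pr[T_2(0)\le t,\ nd],$$
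where $B$ is a Borel subset of the set $\mathcal D=\{t_1<\infty\}$ of histories with disease. In these terms,
$$\theta_{j,ad}(t)=\frac{\nu(T_j\le t)-P_0(\mathcal D,\ T_j\le t)}{\eta_0},\qquad \theta_{2,nd}(t)=\frac{M_1(t)-\mu(t)}{1-\eta_1}.$$
Sharp bounds on $\nu$ and $\mu$ therefore give sharp bounds on the effects.

### 3.1 The hidden clock

**Assumption 2** (Overlap of mechanisms). The support of $(L,D)$ in $[0,\infty]^4$ is the product of the supports of $L$ and $D$.

Assumption 2 says that any disease type may occur together with any mortality type, however rarely. It holds whenever the joint law has a positive density with respect to the product of the laws of $L$ and $D$. Hence it does not limit the strength of unmeasured confounding.

**Proposition 1.** *Under Assumption 2, Assumption 1 holds if and only if there is a non-random, nondecreasing function $h:[0,\infty]\to[0,\infty]$ such that, almost surely,*
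$$L_1\le h(L_0)\qquad\text{and}\qquad D_1\ge h(D_0-).\tag{1}$$

The proof is in SM A.1. When $h(t)=t$, (1) says that treatment advances disease and delays death for every unit. Order preservation adds exactly one freedom to this: treatment may also speed up or slow down ageing, but by the same map for everybody. Assumption 2 is what excludes person-specific clocks, and it is a substantive assumption.

### 3.2 Bounds under arbitrary confounding

Let $Q_a=(I_a+M_a)^{-1}$ be the quantile function of the first event time, and define
$$\delta(p)=I_1\{Q_1(p)\}-I_0\{Q_0(p)\},\qquad 0\le p\le1 .$$
Thus $\delta(p)$ compares the incidence of disease in the two arms at the moments when each has lost a fraction $p$ of its healthy members. Assumption 1 alone requires only $\delta(1)\ge0$. When $\delta(1)\ge0$, put
$$\psi=I_0\circ M_0^{-1}\circ M_1,\qquad \chi=M_1\circ I_1^{-1}\circ I_0 .$$

**Proposition 2.**

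*(a) A model satisfying Assumptions 1 and 2 exists if and only if, for some $p^*\in[0,1]$,*
$$\delta=0\ \text{ on }[0,p^*]\qquad\text{and}\qquad\delta>0\ \text{ on }(p^*,1].\tag{2}$$

*Suppose that (2) holds.*

*(b) In every such model, almost surely, $M_1\{T_1(1)\}\le M_0\{T_1(0)\}$ on $ad$ and $I_0\{T_2(0)\}\le I_1\{T_2(1)\}$ on $nd$.*

*(c) The total variation closure of the set of attainable measures $\nu$ is*
$$\mathcal N=\{\nu\le P_1|_{\mathcal D}:\ \nu(\mathcal D)=\eta_0,\ \ \nu(T_1\le y)\ge\psi(y)\ \text{for all }y<\infty\}.$$

*(d) For every $B\subset\mathcal D$, the sharp bounds on $\nu(B)$ are $\eta_0-r(\mathcal D\setminus B)$ and $r(B)$, where*
$$r(B)=\min\Big\{P_1(B),\ \inf_{0\le y<\infty}\big[P_1(B,\ T_1\le y)+\eta_0-\psi(y)\big]\Big\}.$$
*For each measurable real function of the history, a single element of $\mathcal N$ attains $r$ on all its upper level sets. In particular, the following bounds are sharp:*
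$$I_1(t)-\min\Big\{\eta_1-\eta_0,\ \inf_{y\ge t}(I_1-\psi)(y)\Big\}\le\nu(T_1\le t)\le\min\{I_1(t),\eta_0\},\tag{3}$$
$$M_0(t)-\min\Big\{\eta_1-\eta_0,\ \inf_{y\ge t}(M_0-\chi)(y)\Big\}\le\mu(t)\le\min\{M_0(t),1-\eta_1\}.\tag{4}$$

The proof is in SM A.3. Part (a) replaces one inequality between lifetime risks by a condition on whole curves. The curves $(I_a,M_a)$ of the two arms cannot cross, and once they separate they cannot meet again. Part (b) restricts the effect for each individual. Part (d) gives sharp bounds on all the RMST effects, including the effect on time lived with disease, by integrating over level sets.

The lower bound in (3) is at least $\psi(t)$, so it is positive for every $t>0$. The trimming bound $\{I_1(t)-\eta_1+\eta_0\}^+$ is zero at early ages whenever $\eta_1>\eta_0$. Nevo and Gorfine introduced a ranking of the $ad$ and $dh$ strata to obtain an informative lower bound on this quantity, and (3) gives one without it.

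These restrictions do not disappear when a few units violate order preservation. Suppose that the law of $(L,D)$ is at least $\kappa>0$ times the product of its two marginals, and that $\pi_{dp}\le\varepsilon$. We show in SM A.1 that, for all finite $x,y$,
$$[I_0(x)-\nu(T_1\le y)-\varepsilon]^+\,[M_1(y)-M_0(x)-\varepsilon]^+\le\varepsilon/\kappa .\tag{5}$$
For $\varepsilon=0$, this is the constraint that defines $\mathcal N$.

### 3.3 Bounds under independent mechanisms

**Assumption 3** (Independent mechanisms). $L$ is independent of $(D,R)$.

This is the structural equation form of the assumption that disease and death have no unmeasured common cause, which is used to identify controlled and separable direct effects (Young et al., 2020; Stensrud et al., 2022). It implies Assumption 2. It leaves the cross-world dependence *within* each mechanism unrestricted.

For the rest of Section 3 we assume that all four functions $\Lambda_{ja}$ are unbounded. Under Assumption 3, $L_a$ and $D_a$ have distribution functions $F_a=1-e^{-\Lambda_{1a}}$ and $G_a=1-e^{-\Lambda_{2a}}$. Write $\bar F_a=1-F_a$ and $\bar G_a=1-G_a$. The *disease clock* and the *death clock* are the identified maps
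$$g_1=\Lambda_{11}^{-1}\circ\Lambda_{10},\qquad g_2=\Lambda_{21}^{-1}\circ\Lambda_{20}.$$

**Proposition 3.**

*(a) A model satisfying Assumptions 1 and 3 exists if and only if $g_1\le g_2$. In every such model, $L_1\le g_2(L_0)$ and $D_1\ge g_1(D_0)$ almost surely.*

*Suppose that $g_1\le g_2$.*

*(b) For every $B\subset\mathcal D$, the attainable values of $\nu(B)$ form the interval $[\eta_0-\rho(\mathcal D\setminus B),\ \rho(B)]$. Here, with $b(s)=\bar G_1(s)P_1(B\mid T_1=s)$,*
$$\rho(B)=\int_0^\infty\min_{0\le z\le w}\Big[\int_0^{g_2(z)}1\{b(s)>\bar G_0(w)\}\,dF_1(s)+F_0(w)-F_0(z)\Big]dG_0(w).\tag{6}$$

*(c) Let $x=g_2^{-1}(t)$, $y=g_1(t)$, $\Delta_1=F_1\circ g_2-F_0$ and $\Delta_2=G_0\circ g_1^{-1}-G_1$. Then*
$$I_0(x)+\int_x^\infty\Big\{\Delta_1(x)-\min_{[x,w]}\Delta_1\Big\}dG_0(w)\ \le\ \nu(T_1\le t)\ \le\ I_0\{g_1^{-1}(t)\},\tag{7}$$
$$M_1(y)+\int_y^\infty\Big\{\Delta_2(y)-\min_{[y,w]}\Delta_2\Big\}dF_1(w)\ \le\ \mu(t)\ \le\ M_1\{g_2(t)\}.\tag{8}$$
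*Each of these four bounds is attained for all $t$ by a single model.*

The proof is in SM A.4. Integrating (7) and (8) gives sharp RMST bounds. Formula (6) gives the sharp bounds on $\theta_{2,ad}(t)$ at each $t$. Their integrals are valid RMST bounds, which we do not claim to be sharp.

Part (a) has a strong individual-level consequence. If treatment does not lower the cumulative hazard of disease-free death, then $g_2(t)\le t$. No always-diseased person is then diagnosed later under treatment.

The upper bound in (8) addresses the motivating question. The sharp lower bound on the effect among the never-diseased is
$$\theta_{2,nd}(t)\ \ge\ \frac{M_1(t)-M_1\{g_2(t)\}}{1-\eta_1}.\tag{9}$$
**Hence $\theta_{2,nd}(t)>0$ in every model satisfying Assumptions 1 and 3 if and only if $\Lambda_{21}(t)>\Lambda_{20}(t)$.**

### 3.4 Frailty assumptions

We now allow the confounding described by a multiplicative frailty, without specifying its distribution.

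**Assumption 4.** There are positive random variables $\gamma_0,\gamma_1$ with the same, arbitrary, distribution such that:

(i) Given $\gamma=(\gamma_0,\gamma_1)$, $L$ and $D$ are independent, and $L_a$ and $D_a$ have cumulative hazards $\gamma_aH_{1a}$ and $\gamma_aH_{2a}$. The unknown functions $H_{ja}$ are increasing homeomorphisms of $[0,\infty)$.

(ii) Either $\gamma_0=\gamma_1$, or the ratio $dI_1/dM_1$ of the two hazards in the treated arm exists and is nondecreasing in time.

The second alternative in (ii) can be checked in the data, and is natural for a disease of old age. Under it, the joint law of the two frailties is arbitrary.

**Proposition 4.** *Assumptions 1 and 4 imply $g_1\le g_2$ and (9). Conversely, if $g_1\le g_2$, a model satisfying both assumptions attains (9) for all $t$.*

The proof is in SM A.5. The absence of frailty is thus the least favorable case for (9). The criterion for harm requires neither a frailty family, nor an estimate of its variance, nor a cross-world correlation.

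Cross-world independence given the frailty behaves differently. It makes $\pi_{dp}$ positive, so it contradicts order preservation. It can also indicate harm when treatment leaves the death hazard unchanged. Suppose that $\gamma_0=\gamma_1$, $H_{20}=H_{21}$, and $H_{11}-H_{10}$ is strictly increasing. Under cross-world independence, given $\gamma$ and $nd$, the density ratio of $T_2(1)$ to $T_2(0)$ is proportional to $\exp\{-\gamma_0(H_{11}-H_{10})\}$. This ratio is strictly decreasing, so $\theta_{2,nd}(t)>0$ for every $t>0$. Yet the same data arise with $D_1=D_0$ and $L_1=H_{11}^{-1}H_{10}(L_0)$. That model satisfies Assumptions 1 and 4, and in it every never-diseased person dies at the same age in both worlds.

### 3.5 Full identification

Suppose that two causes of disease-free death are recorded, so that $D_a=\min(D_a',D_a'')$. Assume that these latent times have continuous, strictly increasing, unbounded cumulative hazards.

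**Proposition 5.** *Suppose that $L$, $D'$ and $D''$ are mutually independent, that Assumption 1 holds, and that each never-diseased person would die of the same cause under both treatments. Then $T_2(1)=g_2\{T_2(0)\}$ almost surely on $nd$.*

The proof is in SM A.6. The joint law of the two death times in the $nd$ stratum, and hence the distribution of individual effects, is identified. Rank preservation is usually postulated (Robins and Tsiatis, 1991). Here it follows from assumptions about the order of events.

### 3.6 Dropping order preservation

Under Assumption 3 alone, one must optimize jointly over the coupling of $L_0$ with $L_1$ and that of $D_0$ with $D_1$. This problem is bilinear and infinite-dimensional. For the stratum-weighted effect
$$N(t)=\Pr[T_2(1)\le t,\ nd]-\Pr[T_2(0)\le t,\ nd]=\pi_{nd}\,\theta_{2,nd}(t),$$
it reduces to two scalars. Fix $t>0$ and let $(m,n)$ range over the rectangle
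$$\{G_0(t)-G_1(t)\}^+\le m\le\min\{G_0(t),\bar G_1(t)\},\qquad \{F_0(t)-F_1(t)\}^+\le n\le\min\{F_0(t),\bar F_1(t)\}.$$
Put $m'=m+G_1(t)-G_0(t)$, $n'=n+F_1(t)-F_0(t)$, and
$$c_+(x,y)=[\bar F_0(x)-\min\{F_1(y),n'\}]^+,\qquad c_-(x,y)=\min\{\bar F_1(y),\ \bar F_1(t)-n+F_0(t)-F_0(x)\}.$$

**Proposition 6.** *Under Assumption 3, the smallest attainable value of $N(t)$ is*
$$\min_{m,n}\Big[\int_0^{m'}c_+\big(G_0^{-1}(1-u),\,G_1^{-1}\{G_1(t)-m'+u\}\big)du-\int_0^{m}c_-\big(G_0^{-1}(u),\,G_1^{-1}\{G_1(t)+u\}\big)du\Big].$$

The proof is in SM A.7. The largest value is the negative of this expression with the arms exchanged. Exchanging $F$ and $G$ gives the bounds on $\pi_{ad}\theta_{1,ad}(t)$. These formulas determine exactly when the signs of the two effects can be learned without order preservation.

## 4 Estimation and Inference

Bounds (3), (4), (7) and (8) depend only on the time and type of the first event. They can be estimated by substituting Aalen–Johansen and Nelson–Aalen estimators, without smoothing. If the assumptions hold within levels of a discrete covariate, the bounds on $\nu$ and $\mu$ are computed within levels and then averaged.

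Several conclusions need only follow-up to a finite age $\tau$. Let $e_n$ be the radius of a simultaneous $1-\alpha$ confidence band on $[0,\tau]$ for $I_0,I_1,M_0,M_1$. Under independent censoring and the usual regularity conditions, asymptotic bands with $e_n=O_p(n^{-1/2})$ are available (Andersen et al., 1993; Lin, 1997).

Reject Assumptions 1 and 2 if, for some $x,y\le\tau$,
$$\hat I_0(x)-\hat I_1(y)>2e_n\qquad\text{and}\qquad\hat M_1(y)-\hat M_0(x)>2e_n .$$
By Lemma 1 in the SM, a false rejection is impossible when the band covers the true curves. The test therefore has asymptotic level at most $\alpha$. It is consistent whenever $\delta(p)<0$ at a quantile that both arms reach by $\tau$.

On the same coverage event, Lemma 1 gives, simultaneously for all $t\le\tau$,
$$\nu(T_1\le t)\ge\sup\big\{\hat I_0(x)-\hat I_1(y)+\hat I_1(t)-3e_n:\ x\le\tau,\ t\le y\le\tau,\ \hat M_0(x)+2e_n<\hat M_1(y)\big\}.$$
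The criterion for harm in Sections 3.3 and 3.4 is a one-sided comparison of two Nelson–Aalen estimates. Converting $\nu$ and $\mu$ into conditional risks still requires the lifetime risks $\eta_a$, and our sharpness statements presuppose the full laws $P_a$.

## 5 Numerical illustration

We take constant hazards, with the same hazard of disease-free death in both arms. We set $\eta_0=0.35$ and $\eta_1=0.47$, matching the stratum proportions reported by Nevo and Gorfine. Table 1 gives population bounds on $\theta_{1,ad}(t)$ at the quartiles of the diagnosis time among treated units who develop the disease.

**Table 1.** Bounds on the effect on disease onset among the always-diseased.

| Method | First quartile | Median | Third quartile |
|---|---|---|---|
| Nevo and Gorfine, Proposition 1 | [−0.209, 0.127] | [−0.432, 0.240] | [−0.677, 0.323] |
| Sharp, Assumption 1 (trimming) | [−0.209, 0.127] | [−0.103, 0.240] | [−0.013, 0.323] |
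| Sharp, Assumptions 1 and 2 | [−0.005, 0.127] | [−0.024, 0.240] | [−0.013, 0.323] |
| Sharp, Assumptions 1 and 3 | [0.000, 0.111] | [0.002, 0.174] | [0.010, 0.167] |

At early ages, overlap alone removes almost all of the negative part of the interval. With independent mechanisms the lower bound is positive at every age, although it rounds to zero in the first column. For the never-diseased, (9) equals zero in this example, whereas cross-world independence gives a positive effect at every age.

## 6 Discussion

Order preservation looks like an assumption about a binary outcome. When the two mechanisms overlap, it is an assumption about the timing of events for every unit. This makes it more informative than trimming bounds suggest, and also easier to refute. We recommend plotting $\delta$ before relying on it. A violation of (2) means either that some people are protected by treatment, or that some combinations of disease type and mortality type cannot occur, as with person-specific clocks.

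Two questions remain open. Proposition 6 bounds the stratum-weighted effects, and we do not have sharp bounds for the conditional effects without order preservation. We have also not determined the sharp bounds for a given, intermediate degree of confounding between Assumptions 2 and 3.

## Supplementary Materials

We use two invariances. First, applying an increasing homeomorphism to the time axis of either world preserves the strata and Assumptions 1–3. Second, the *reflection*
$$(L_0,L_1,D_0,D_1)\mapsto(D_1,D_0,L_1,L_0)$$
preserves order preservation, overlap and independence of $L$ and $D$. It exchanges $ad$ with $nd$ and $I_a$ with $M_{1-a}$, and it leaves $\delta$ unchanged. Each statement about first events in $nd$ therefore follows from the corresponding statement for $ad$.

### A.1 Proof of Proposition 1 and of (5)

If (1) holds and $L_0<D_0$, then $L_1\le h(L_0)\le h(D_0-)\le D_1$. Ties have probability zero, so Assumption 1 holds.

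Conversely, define $h(x)=\sup\{l_1:(l_0,l_1)\in\operatorname{supp}L,\ l_0\le x\}$, with $\sup\emptyset=0$. Then $L_1\le h(L_0)$ almost surely. Take $l\in\operatorname{supp}L$ and $d\in\operatorname{supp}D$ with $l_0<d_0$. If $l_1>d_1$, then by Assumption 2 the open set defining $dp$ meets the support of $(L,D)$, and so $\pi_{dp}>0$. Hence $l_1\le d_1$. It follows that $h(x)\le d_1$ for every $x<d_0$, which proves (1). ∎

**Lemma 1.** *Under Assumptions 1 and 2, for finite $x,y$:*

*(i) if $h(x)\le y$, then $\nu(T_1\le y)\ge I_0(x)$;*

*(ii) if $h(x)>y$, then $M_1(y)\le M_0(x)$.*

*In particular, $M_0(x)<M_1(y)$ implies $I_0(x)\le\nu(T_1\le y)\le I_1(y)$.*

*Proof.* In case (i), a unit with $T_1(0)\le x$ is in $ad$ and has $L_1\le h(x)\le y$. In case (ii), a unit that dies disease-free by $y$ under treatment is in $nd$. It has $D_0\le x$, since otherwise $D_1\ge h(x)>y$. ∎

For (5), restricting to $ad$ and to $nd$, respectively, gives
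$$\Pr(L_0\le x,L_1>y)\ge I_0(x)-\varepsilon-\nu(T_1\le y),\qquad \Pr(D_0>x,D_1\le y)\ge M_1(y)-\varepsilon-M_0(x).$$
The intersection of these two events lies in $dp$. Its probability is at least $\kappa$ times the product of their probabilities, which proves (5).

### A.2 A coupling lemma

The next lemma uses the classical formula for the output of a fluid priority queue. One may think of $S$ as an arrival time, $K$ as a priority and $W$ as a service time. When $K$ is monotone in $S$, the formula reduces to the extremal distribution functions of Arnold et al. (2020) and Nutz and Wang (2022).

**Lemma 2.** *Let $S$ have a continuous distribution on a compact interval $[0,c]$. Let $K$ be uniform on $(0,1)$, with any dependence on $S$. Let $F$ be a continuous distribution function on $[0,c]$ with $F(z)\le\Pr(S\le z)$ for all $z$. On an extended probability space there is $W\sim F$ such that $S\le W$ and, for all $w,u$,*
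$$\Pr(W\le w,K\le u)=C(w,u):=\min_{0\le z\le w}\big[\Pr(S\le z,K\le u)+F(w)-F(z)\big].$$

*Proof.* We have $C(w,0)=0$ and $C(w,1)=F(w)$. Fix $u<u'$ and put
$$v(z)=\Pr(S\le z,K\le u)-F(z),\qquad q(z)=\Pr(S\le z,\ u<K\le u').$$
Let $k(w)$ and $k'(w)$ be the minima of $v$ and $v+q$ over $[0,w]$. Then $C(w,u')-C(w,u)=k'(w)-k(w)$. Since $q$ is nondecreasing, this difference lies in $[0,q(w)]$.

The difference is also nondecreasing. Let $w<w'$. If $k'(w')=k'(w)$, this follows from $k(w')\le k(w)$. Otherwise $k'(w')=v(z)+q(z)$ for some $z\in(w,w']$, and
$$k'(w')\ge k(w')+q(w)\ge k(w')+k'(w)-k(w).$$

Now take a partition $0=u_0<\dots<u_J=1$. The functions $C_j=C(\cdot,u_j)-C(\cdot,u_{j-1})$ are continuous and nondecreasing, and they sum to $F$. They are bounded by $q_j(\cdot)=\Pr(S\le\cdot,\ u_{j-1}<K\le u_j)$. Both families have total mass one, so $C_j(c)=q_j(c)$ for each $j$. On $\{u_{j-1}<K\le u_j\}$, couple $S$ with $W$ by matching the quantiles of $q_j$ and $C_j$. Then $W\sim F$, $S\le W$, and the required identity holds at each $u_j$.

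Take a weak subsequential limit of the laws of $(S,K,W)$ along the dyadic partitions. The laws of $(S,K)$ and of $W$ are unchanged, and the closed constraint $S\le W$ persists. Since $W$ and $K$ have continuous laws, the identity holds in the limit for dyadic $u$, and then for all $u$ by continuity. Finally, draw $W$ from its conditional law given $(S,K)$. ∎

For any real random variable $Y$, one can choose a uniform $K$ by ranking $Y$ in decreasing order and breaking ties at random. Every event $\{Y>y\}$ then equals an event $\{K\le u\}$ almost surely.

### A.3 Proof of Proposition 2

Rescale time in world $a$ by $I_a+M_a$. Times then lie in $[0,1]$, with $1$ representing $\infty$, and $\delta=I_1-I_0=M_0-M_1$.

**Necessity.** Lemma 1 with $x=y=p$ gives $\delta(p)\ge0$. Letting $x\uparrow M_0^{-1}M_1(y)$ in the lemma gives $\nu(T_1\le y)\ge\psi(y)$. Hence every attainable $\nu$ lies in the closed set $\mathcal N$.

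For (b), suppose that an $ad$ unit satisfying (1) has $M_0(L_0)<M_1(L_1)$. Choose $y<L_1$ with $M_0(L_0)<M_1(y)$. Lemma 1(ii) forces $h(L_0)\le y<L_1$, which contradicts (1). The statement for $nd$ follows by reflection.

To obtain (2), suppose that $\delta(q)>0$ and $\delta(p)=0$ with $q<p$. We first show that no $dh$ unit has $L_1\le p$ or $D_0\le p$, almost surely. If $p=1$, this holds because $\pi_{dh}=\delta(1)=0$. If $p<1$, then $\psi(p)=I_0(p)=I_1(p)$. So every treated diagnosis by time $p$ belongs to $ad$, and by reflection every untreated disease-free death by time $p$ belongs to $nd$.

Counting within $ad$ and within $nd$ now gives
$$\Pr(L_1<q<L_0)\ge\delta(q)>0,\qquad\Pr(D_0<q<D_1)\ge\delta(q)>0 .$$
By Assumption 2, the intersection of these events has positive probability. Its members are $dh$ units with $L_1<p$, a contradiction. The zero set of $\delta$ is therefore an interval $[0,p^*]$.

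**Sufficiency.** Assume (2). If $p^*=1$, then $\mathcal N$ has one element. It is attained by taking $L_0=L_1$ and $D_0=D_1$ independent, with the common cause-specific hazards.

Let $p^*<1$. Fix $\nu\in\mathcal N$ and $\varepsilon\in(0,1)$, and abbreviate $\nu(T_1\le y)$ to $\nu(y)$. We construct a model satisfying Assumptions 1 and 2 whose $ad$ measure is within $2\varepsilon$ of $\nu$ on every event. Measures on $[0,1]$ are identified with their distribution functions.

*Step 1: choosing the clock.* Let $\nu^\circ$ be the restriction of $P_1$ to the earliest diagnoses, with total mass $\eta_0$. Then $\nu^\circ(y)=\min\{I_1(y),\eta_0\}\ge I_0(y)\ge\psi(y)$, which also shows that $\mathcal N$ is nonempty. Put $\nu'=(1-\varepsilon)\nu+\varepsilon\nu^\circ$. Define an increasing homeomorphism $f$ of $[0,1]$ by
$$I_0\{f(y)\}=(1-\varepsilon)\nu(y)+\varepsilon I_0(y).$$
On $[0,p^*]$ we have $\psi=\nu=I_0=I_1$, so $f$ is the identity there. For $y\in(p^*,1]$ we have $\psi(y)\le\nu(y)\le I_1(y)$ and $\psi(y)<I_0(y)<I_1(y)$. Hence $\psi(y)<I_0\{f(y)\}<I_1(y)$, and the first of these inequalities is equivalent to $M_1(y)<M_0\{f(y)\}$. Also $I_0\{f(y)\}\le\nu'(y)$ for all $y$.

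Rescale time in world 1 by $f$. On the new scale,
$$I_1=I_0,\ M_1=M_0\ \text{ on }[0,p^*];\qquad I_1>I_0,\ M_0>M_1\ \text{ on }(p^*,1];\qquad\nu'\ge I_0 .\tag{A1}$$
Define
$$\Sigma_L=\{l_0=l_1\le p^*\}\cup\{p^*\le l_1\le l_0\le1\},\qquad \Sigma_D=\{d_0=d_1\le p^*\}\cup\{p^*\le d_0\le d_1\le1\}.$$
Every law on $\Sigma_L\times\Sigma_D$ without ties satisfies Assumption 1.

*Step 2: a basic construction.* Let $i_0,i_1,m_0,m_1$ be finite atomless measures with $i_0(1)+m_0(1)=i_1(1)+m_1(1)$. Suppose that their distribution functions satisfy $i_1\ge i_0$ and $m_0\ge m_1$, with equality on $[0,p^*]$. Let $i$ be a submeasure of $i_1$ with mass $i_0(1)$ and distribution function at least $i_0$. One choice is $i=\min\{i_1,i_0(1)\}$. Put $m=\min\{m_0,m_1(1)\}$, and form three groups.

- In $ad$, match the quantiles of $L_0\sim i_0$ and $L_1\sim i$, and set $D=(1,1)$.
- In $nd$, match the quantiles of $D_0\sim m$ and $D_1\sim m_1$, and set $L=(1,1)$.
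- In $dh$, set $L_0=D_1=1$, and couple $L_1\sim i_1-i$ with $D_0\sim m_0-m$ in any way. These two measures have equal mass.

On $[0,p^*]$ we have $i=i_0=i_1$ and $m=m_0=m_1$. The resulting measure is therefore concentrated on $\Sigma_L\times\Sigma_D$. It has no ties, and its incidence functions are $i_a,m_a$.

Apply this to $I_a,M_a$, with $i$ the diagnosis-time marginal of $\nu'$. Draw the treated death time after diagnosis from $\nu'(\cdot\mid T_1)$ on $ad$ and from $(P_1-\nu')(\cdot\mid T_1)$ on $dh$. Draw the untreated one from $P_0(\cdot\mid T_1)$. This gives a model $\Pi'$ whose $ad$ measure is $\nu'$.

*Step 3: filling the support.* Let $O$ be an open set meeting $\Sigma_L\times\Sigma_D$. It contains a point $(l,d)$ of that product with all coordinates in $(0,1)\setminus\{p^*\}$ and $l_a\ne d_b$ for all $a,b$, such that each of $l,d$ is either diagonal and below $p^*$, or off-diagonal and above $p^*$.

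Define a law $\Gamma$ on $O\cap(\Sigma_L\times\Sigma_D)$ as follows. Take $L$ and $D$ independent. Draw $L_a$ from $I_a$ conditioned on a small interval around $l_a$, with $L_0=L_1$ if $l$ is diagonal and independently otherwise. Draw $D_a$ from $M_a$ in the same way.

The incidence measures of $\Gamma$ are dominated by a constant multiple of $I_a,M_a$. They agree between the two worlds on $[0,p^*+c]$ for some $c>0$, because only a diagonal mechanism can act that early. On $[p^*+c,1]$, the differences $I_1-I_0$ and $M_0-M_1$ are bounded away from zero by (A1).

Consequently, for small $\zeta>0$, subtracting the incidence measures of $\zeta\Gamma$ from $I_a,M_a$ leaves measures to which Step 2 applies. Add $\zeta\Gamma$ to the resulting construction, and draw death times after diagnosis from $P_a(\cdot\mid T_1)$. This gives a model on $\Sigma_L\times\Sigma_D$ that assigns positive probability to $O$.

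Mixing these models over a countable base of open sets gives a model $\Pi^\circ$ in which $(L,D)$ has support exactly $\Sigma_L\times\Sigma_D$. The model $(1-\varepsilon)\Pi'+\varepsilon\Pi^\circ$ has the same support, so it satisfies Assumptions 1 and 2. Its $ad$ measure is within $2\varepsilon$ of $\nu$. This completes (a) and (c).

**Part (d).** For $\nu\in\mathcal N$ we have $\nu(B)\le P_1(B)$ and
$$\nu(B)\le P_1(B,T_1\le y)+\nu(T_1>y)\le P_1(B,T_1\le y)+\eta_0-\psi(y).$$
So $\nu(B)\le r(B)$.

For attainment, draw a history from $P_1(\cdot\mid\mathcal D)$ and let $S\in[0,1]$ be its rescaled diagnosis time. Let $K$ rank the given function of the history, which for a single event is $1_B$. Let $F$ equal $\psi/\eta_1$ on $[0,1]$, and interpolate it linearly to $F(2)=\eta_0/\eta_1$ and $F(3)=1$. Since $\psi\le I_1$, Lemma 2 applies.

Define $\nu(\cdot)=\eta_1\Pr(\text{history}\in\cdot,\ W\le2)$. This measure has mass $\eta_0$ and is dominated by $P_1$. Because $S\le W$, it satisfies $\nu(y)\ge\eta_1\Pr(W\le y)=\psi(y)$. Thus $\nu\in\mathcal N$. For a level set $B=\{K\le u\}$, we get $\nu(B)=\eta_1C(2,u)=r(B)$.

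Lower bounds follow by taking complements. Substituting $\{T_1\le t\}$ and its complement gives (3), and reflection gives (4). ∎

### A.4 Proof of Proposition 3

Independence gives $S_a=\bar F_a\bar G_a$, $dI_a=\bar G_a\,dF_a$ and $dM_a=\bar F_a\,dG_a$ for the laws of $L_a$ and $D_a$. This identifies those laws as stated in Section 3.3. The statements about first events below use only the independence of $L$ and $D$.

**(a)** Conditionally on $L$,
$$\Pr(dp\mid L)\ge\Pr(D_0>L_0\mid L)-\Pr(D_1>L_1\mid L)=G_1(L_1)-G_0(L_0).\tag{A2}$$
Assumption 1 therefore gives $L_1\le g_2(L_0)$ almost surely. It follows that $F_1\circ g_2\ge F_0$, that is, $g_1\le g_2$. Reflection gives $D_1\ge g_1(D_0)$.

Conversely, suppose that $g_1\le g_2$. Take $L_0$ and $D_0$ independent, and set $L_1=g_1(L_0)$ and $D_1=g_2(D_0)$. Draw $R_a(s)$ from $P_a(\cdot\mid T_1=s)$ using independent noise. This model satisfies Assumptions 1 and 3.

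**(b)** By independence, $\Pr[D_1>s,\ (s,R_1(s))\in B]=b(s)$ for $F_1$-almost every $s$. Conditioning on $L$ gives
$$\nu(B)\le E\min\{\bar G_0(L_0),b(L_1)\}=\int_0^\infty\Pr[L_0\le w,\ b(L_1)>\bar G_0(w)]\,dG_0(w).\tag{A3}$$
Fix $z\le w$. A unit with $L_0\le w$ either has $z<L_0\le w$, or has $L_0\le z$ and hence $L_1\le g_2(z)$. The integrand in (A3) is therefore at most the bracket in (6). Thus $\nu(B)\le\rho(B)$.

For attainment, draw $L_1\sim F_1$. After mapping $[0,\infty]$ onto a compact interval, apply Lemma 2 with $S=g_2^{-1}(L_1)$, $F=F_0$, and $K$ ranking $b(L_1)$. Set $L_0=W$. Then $L_1\le g_2(L_0)$, and the integrand in (A3) equals the minimum in (6) for every $w$.

Independently, draw a uniform $V$ and put $D_a=\bar G_a^{-1}(V)$. Then $D_1=g_2(D_0)$, so Assumption 1 holds. Using further independent noise, draw $R_0(s)$ from $P_0(\cdot\mid T_1=s)$. Draw $R_1(s)$ from $P_1(\cdot\mid T_1=s,B)$ if $V<b(s)$, and from $P_1(\cdot\mid T_1=s,B^c)$ if $b(s)\le V<\bar G_1(s)$. Otherwise its value is irrelevant.

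This is a model satisfying Assumption 3. In it, a unit is in $ad$ with treated history in $B$ exactly when $V<\min\{\bar G_0(L_0),b(L_1)\}$, up to a null set. So (A3) is an equality and $\nu(B)=\rho(B)$.

The lower endpoint follows by taking complements. For intermediate values, mix the two extremal laws of $L$ with a weight $\lambda$, and independently mix the two extremal laws of $(D,R)$ with the same weight. The result is again a model with $L_1\le g_2(L_0)$ and $D_1=g_2(D_0)$, and $\nu(B)$ is continuous in $\lambda$.

**(c)** Let $B=\{T_1\in E\}$, so that $b=\bar G_1 1_E$. For $s<g_2(z)\le g_2(w)$ we have $\bar G_1(s)>\bar G_0(w)$. The inner integral in (6) is therefore the $F_1$-measure of $E\cap[0,g_2(z)]$. Moreover, when $D_1=g_2(D_0)$ and $L_1\le g_2(L_0)$,
$$\nu(B)=\int\Pr(L_0\le w,\ L_1\in E)\,dG_0(w).$$
Using Lemma 2 with $K=F_1(L_1)$ thus attains $\rho$ on all sets $\{T_1\le t\}$ at once. Using $K=\bar F_1(L_1)$ does the same for their complements.

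For $E=[0,t]$, the minimum in (6) equals $\min\{F_0(w),F_1(t)\}$, because $F_1\circ g_2\ge F_0$. Its integral is $I_0\{g_1^{-1}(t)\}$.

For the lower bound, use $\eta_0=\int F_0\,dG_0$ to obtain
$$\eta_0-\rho(t<T_1<\infty)=\int_0^\infty\max_{z\le w}\big[F_0(z)-\{F_1(g_2(z))-F_1(t)\}^+\big]dG_0(w).$$
The integrand is $F_0(w)$ for $w\le x$, and $F_0(x)+\Delta_1(x)-\min_{[x,w]}\Delta_1$ for $w>x$. Since $\int F_0(\min\{w,x\})\,dG_0(w)=I_0(x)$, this proves (7). Reflection gives (8). ∎

### A.5 Proof of Proposition 4

Let $\alpha=H_{11}\circ H_{21}^{-1}$, and let $\tilde g_j=H_{j1}^{-1}\circ H_{j0}$ be the baseline clocks. The frailty cancels from the ratio of the two hazards, so $dI_1/dM_1=dH_{11}/dH_{21}$. Under the second alternative of Assumption 4(ii), $\alpha$ is therefore convex with $\alpha(0)=0$. In that case $\alpha(\xi x)/\xi$ is nondecreasing in $\xi>0$.

*Step 1: $\tilde g_1\le\tilde g_2$.* Proposition 3(a), applied given $\gamma$, shows that almost surely
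$$\alpha\{\xi H_{20}(t)\}/\xi\ge H_{10}(t)\quad\text{for all }t,\qquad\text{where }\xi=\gamma_0/\gamma_1 .$$
The two frailties have the same law, so $\Pr(\xi\le1)>0$. Under either alternative of (ii), the inequality therefore holds with $\xi=1$. This says that $\tilde g_1\le\tilde g_2$.

*Step 2: $g_1\le\tilde g_1$ and $\tilde g_2\le g_2$.* Rescale time in world $a$ so that $H_{1a}(s)+H_{2a}(s)=s$. Then $H_{21}\le H_{20}$ and $H_{11}\ge H_{10}$, since a violation at $s$ would give $\tilde g_2(s)<s<\tilde g_1(s)$.

Let $\phi$ be the common Laplace transform of the frailties. It is log-convex, so $\omega=-\phi'/\phi$ is nonincreasing. The observed hazards satisfy $d\Lambda_{ja}=\omega\,dH_{ja}$, and hence
$$\Lambda_{ja}(t)=\int_0^{H_{ja}(t)}\omega\{H_{ja}^{-1}(v)\}\,dv .$$
From $H_{20}^{-1}\le H_{21}^{-1}$ we get $\Lambda_{21}\{\tilde g_2(t)\}\le\Lambda_{20}(t)$, so $\tilde g_2\le g_2$. From $H_{11}^{-1}\le H_{10}^{-1}$ we get $\Lambda_{11}\{\tilde g_1(t)\}\ge\Lambda_{10}(t)$, so $g_1\le\tilde g_1$. Together with Step 1, this gives $g_1\le g_2$.

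*Step 3: the bound.* Apply the upper bound in (8) given $\gamma$, and average:
$$\mu(t)\le\int_0^\infty E\big[1\{\gamma_0H_{20}(t)>v\}\exp\{-v-\gamma_1\alpha(v/\gamma_1)\}\big]dv .$$
Replacing $\gamma_0$ by $\gamma_1$ cannot decrease the expectation. This is trivial under the first alternative of (ii). Under the second, the exponential is nondecreasing in $\gamma_1$. Among events of a given probability, its integral is then largest over an upper level set of $\gamma_1$, and the two indicators have the same probability.

After the replacement, the right side equals $M_1\{\tilde g_2(t)\}\le M_1\{g_2(t)\}$. This proves (9). For the converse, take $\gamma_0=\gamma_1=1$ and the extremal model of Proposition 3(c). ∎

### A.6 Proof of Proposition 5

Since $L_1\le g_2(L_0)$ and $L_1$ is unbounded, $\Pr(L_0>x,L_1>y)>0$ for all finite $x,y$. By independence, $\Pr(nd\mid D',D'')>0$ almost surely. The order of $D_a'$ and $D_a''$ is therefore the same in both worlds almost surely.

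Let $g'$ and $g''$ be the increasing maps that carry the laws of $D_0'$ and $D_0''$ to those of $D_1'$ and $D_1''$. Apply (A2) to the pair $(D',D'')$, and again with the worlds exchanged. This gives $D_1'=g''(D_0')$. In the same way, $D_1''=g'(D_0'')$.

The first identity shows that $g''$ carries the law of $D_0'$ to that of $D_1'$, so $g''=g'$. Hence $D_1=g'(D_0)$, and comparing the laws of $D_0$ and $D_1$ gives $g'=g_2$. ∎

### A.7 Proof of Proposition 6

Let $J(x,y)=\Pr(L_0>x,L_1>y)$. By independence,
$$N(t)=E[J(D_0,D_1);\ D_1\le t<D_0]-E[J(D_0,D_1);\ D_0\le t<D_1].$$
Set $m=\Pr(D_0\le t<D_1)$ and $n=\Pr(L_0\le t<L_1)$. These lie in the stated rectangle, and the opposite cells have probabilities $m'$ and $n'$.

*The disease mechanism.* For $y\le t<x$,
$$J(x,y)=\bar F_0(x)-\Pr(L_0>x,L_1\le y)\ge c_+(x,y).$$
For $x\le t<y$, we have $J(x,y)\le\bar F_1(y)$ and $J(x,y)\le J(t,t)+F_0(t)-F_0(x)$. As $J(t,t)=\bar F_1(t)-n$, this gives $J(x,y)\le c_-(x,y)$.

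One coupling attains both bounds everywhere. In the coordinates $\{F_0(L_0),F_1(L_1)\}$, put mass at unit rate in $u$ on the two segments
$$\{(1-u,\,u):0<u<n'\},\qquad\{(F_0(t)-n+u,\ F_1(t)+u):0<u<n\}.$$
The unused marginal masses below $t$ are equal in the two worlds, as are those above $t$. Couple each pair in any way. Then $\Pr(L_0>x,L_1\le y)=\min\{\bar F_0(x),F_1(y),n'\}$ for $y\le t<x$. For $x\le t<y$,
$$\Pr(L_0\le x,L_1>y)=[n-F_0(t)+F_0(x)-F_1(y)+F_1(t)]^+ .$$
These identities give $J=c_+$ and $J=c_-$ on the respective cells.

*The death mechanism.* Both $c_+$ and $c_-$ are bounded, continuous and nonincreasing in each argument. They are also supermodular: $c_+$ is a convex function of a sum of two nonincreasing functions, and $c_-$ is a minimum of two nonincreasing functions. For fixed marginals, the integral of such a function is smallest under the antitone coupling and largest under the comonotone coupling (Cambanis et al., 1976).

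By monotonicity, the integral of $c_+$ over the cell of mass $m'$ is therefore smallest when that cell couples, antitonically, the largest values of $D_0$ with the largest values of $D_1$ below $t$. The integral of $c_-$ over the cell of mass $m$ is largest when that cell couples, comonotonically, the smallest values of $D_0$ with the smallest values of $D_1$ above $t$. These are the two integrals in the proposition.

The two cells use disjoint parts of each marginal, and the unused masses again balance on each side of $t$. Both extremes are thus attained by one law of $D$. Drawing $R_a(s)$ from $P_a(\cdot\mid T_1=s)$ with independent noise completes the model. Every $(m,n)$ in the compact rectangle is feasible and the objective is continuous, so the minimum is attained. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

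Arnold, S., Molchanov, I. and Ziegel, J. F. (2020). Bivariate distributions with ordered marginals. *Journal of Multivariate Analysis* 177, 104585.

Cambanis, S., Simons, G. and Stout, W. (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 36, 285–294.

Chen, X., Harhay, M. O. and Li, F. (2026). Beyond principal ignorability: Sharp sensitivity bounds for principal stratification. arXiv:2606.01669.

Comment, L., Mealli, F., Haneuse, S. and Zigler, C. (2019). Survivor average causal effects for continuous time: a principal stratification approach to causal inference with semicompeting risks. arXiv:1902.09304.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics* 58, 21–29.

Gao, F., Xia, F. and Chan, K. C. G. (2020). Defining and estimating subgroup mediation effects with semi-competing risks data. arXiv:2010.00061.

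Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63, 281–302.

Lee, D. S. (2009). Training, wages, and sample selection: estimating sharp bounds on treatment effects. *Review of Economic Studies* 76, 1071–1102.

Lin, D. Y. (1997). Non-parametric inference for cumulative incidence functions in competing risks studies. *Statistics in Medicine* 16, 901–910.

Mogstad, M., Torgovitsky, A. and Walters, C. R. (2021). The causal interpretation of two-stage least squares with multiple instrumental variables. *American Economic Review* 111, 3663–3698.

Nevo, D. and Gorfine, M. (2022). Causal inference for semi-competing risks data. *Biostatistics* 23, 1115–1132. We refer to the October 2020 version, arXiv:2010.04485.

Nutz, M. and Wang, R. (2022). The directional optimal transport. *Annals of Applied Probability* 32, 1400–1420.

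Qi, Y. and Xiong, X. (2026). Same predictions, different harms: causal auditing of patient world models. arXiv:2610.05198.

Robins, J. M. and Tsiatis, A. A. (1991). Correcting for non-compliance in randomized trials using rank preserving structural failure time models. *Communications in Statistics – Theory and Methods* 20, 2609–2631.

Stensrud, M. J., Young, J. G., Didelez, V., Robins, J. M. and Hernán, M. A. (2022). Separable effects for causal inference in the presence of competing events. *Journal of the American Statistical Association* 117, 175–183.

Vikström, J., Ridder, G. and Weidner, M. (2018). Bounds on treatment effects on transitions. *Journal of Econometrics* 205, 448–469.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: an equivalence result. *Econometrica* 70, 331–341.

Young, J. G., Stensrud, M. J., Tchetgen Tchetgen, E. J. and Hernán, M. A. (2020). A causal framework for classical statistical estimands in failure-time settings with competing events. *Statistics in Medicine* 39, 1199–1236.

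Zehavi, T., Obolski, U., Chowers, M. and Nevo, D. (2025). Causal effects on non-terminal event time with application to antibiotic usage and future resistance. arXiv:2506.09624.

Zhang, J. L. and Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by "death". *Journal of Educational and Behavioral Statistics* 28, 353–368.
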